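# Reading Part of One Sketch: Uniform Compressed Sensing with a Randomized Local Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform Compressed Sensing scheme uses one measurement matrix for every signal. Stronger error bounds require longer sketches. This paper shows that the decoding time need not grow with the sketch, provided that the decoder may toss coins. For signals of large length $d$, and for $m/\varepsilon^2\le d/4$, we obtain three results.

1. From $(m/\varepsilon^2)\operatorname{polylog}(d)$ measurements, the $\ell_2/\ell_1$ bound of Gilbert, Strauss, Tropp, and Vershynin is attained in time $k\operatorname{polylog}(d)$. Here $k\ge m$ is any number of terms that suffices to approximate the signal within a third of that bound. Some $k=O(m/\varepsilon^2)$ always qualifies; their algorithm takes time $(m/\varepsilon^2)^2\operatorname{polylog}(d)$.
2. Their $m$-term error bounds are attained in time $(m/\varepsilon)\operatorname{polylog}(d)$, although the sketch needs $\Omega(m/\varepsilon^2)$ entries.
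3. For fixed $p\in(1,2]$ and $\kappa>0$, and for $m\le d^{1-\kappa}$, the $\ell_2/\ell_p$ bound is attained with the optimal $O(m(d/m)^{2-2/p})$ measurements in time $m\operatorname{polylog}(d)$.

The decoder fails with probability at most $d^{-2}$ on each signal, even one chosen with knowledge of the matrix. A deterministic version attains the $\ell_2/\ell_1$ bound in time $(m/\varepsilon^2)^{3/2}\operatorname{polylog}(d)$.

*Key words and phrases.* Compressed sensing, instance optimality, local decoding, sketching, sublinear algorithms.

## 1. Introduction

Compressed Sensing replaces a long signal by a shorter list of linear measurements, called its sketch, from which an algorithm recovers the large components. A scheme is *uniform* when one matrix serves all signals. Uniformity matters whenever the signal may depend on the matrix.

Let $f\in\mathbb R^d$, and let $f_m$ retain the $m$ components of $f$ that are largest in magnitude. Gilbert, Strauss, Tropp, and Vershynin [GSTV07] constructed a uniform scheme, HHS Pursuit, whose output satisfies
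$$\|f-\hat f\|_2\le \frac{\varepsilon}{\sqrt m}\,\|f-f_m\|_1. \tag{1.1}$$
It takes $(m/\varepsilon^2)\operatorname{polylog}(d)$ measurements and runs in time $(m^2/\varepsilon^4)\operatorname{polylog}(d)$.

The sketch must grow if we decrease $\varepsilon$ or measure the tail in $\ell_p$ for some $p>1$. The number of terms that we want may stay the same. Even a decoder whose time is linear in the sketch length can therefore be much slower than the size of its answer warrants.

### 1.1. Desiderata for a local decoder

We ask for the following properties.

1. One matrix works for all signals.
2. The number of measurements is near the minimum for the error bound.
3. The decoding time is governed by the size of the answer, however long the sketch is.

The third property forces the decoder to ignore most of the sketch, and so to choose at random what it reads (Section 1.4). Its coins are tossed after the signal is fixed. The signal may depend arbitrarily on the matrix.

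The decoder has random access to the sketch and to a stored description of the matrix. Operations on real numbers and on $O(\log d)$-bit words have unit cost. Throughout, $d$ exceeds an absolute constant, logarithms are natural, and $C$ denotes absolute constants that may change between appearances.

### 1.2. Our results

Write $x(i)$ for a component of $x$ and $|x|_{(k)}$ for its $k$th largest magnitude. We set $x_0=0$, and for $k>d$ we set $x_k=x$ and $|x|_{(k)}=0$. We measure the tail in the sorted norm
$$\|x\|_*=\sum_{k=1}^d |x|_{(k)}\sqrt{\log(ed/k)}.$$
Since $\sum_k\log^{r}(ed/k)\le d\int_0^1\log^r(e/u)\,du$ for $r>0$, Hölder's inequality gives
$$\|x\|_*\le\sqrt{\log(ed)}\,\|x\|_1,\qquad \|x\|_*\le C_p\,d^{1-1/p}\|x\|_p\quad(1<p\le2). \tag{1.2}$$

The main theorem has three parameters: the number $m$ of output terms, a time budget $s$, and a measurement budget $n$.

**Theorem 1.** *There is an absolute constant $C_0$ for which the following holds. Let $m\le s$ and $n$ be positive integers with $m\le d$ and $n\le d^3$. Assume that*
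$$v:=\frac{nm}{s^2\log^2 d}\ge C_0,\qquad\text{and put}\qquad L=1+\log\Big(1+\frac{\log m}{\log v}\Big).$$
*The random matrix $\Psi$ of Section 2 has at most $n$ rows. With probability at least $1-d^{-1/2}$, it has the following property. For every $f\in\mathbb R^d$, with probability at least $1-d^{-2}$ over its own coins, the Local Pursuit algorithm returns from $\Psi f$ an $m$-term vector $\hat f$ such that, for all $q\in[1,2]$,*
$$\|f-\hat f\|_q\le\|f-f_m\|_q+Cm^{1/q-1/2}\left[\sqrt{\frac ms}\,\|f-f_s\|_2+\frac{L^2}{\sqrt n}\,\|f-f_s\|_*\right]. \tag{1.3}$$
*The algorithm reads $O(s\log^2d)$ entries of the sketch and uses time and working space $s\operatorname{polylog}(d)$.*

*A deterministic version achieves (1.3) for every $f$ in time $(n+s\sqrt n)\operatorname{polylog}(d)$. The matrix can be stored in space $n\operatorname{polylog}(d)$, and each column has $O(n/s+\sqrt n\log^2d)$ nonzero entries.*

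The time of the randomized decoder does not depend on $n$. The factor $L$ is always $O(\log\log d)$, and it is bounded when $v$ exceeds a fixed power of $m$.

In the corollaries, the matrix succeeds for all signals with probability at least $0.99$. The decoder then succeeds on each signal with probability at least $1-d^{-2}$. The first corollary strengthens Theorem 1 of [GSTV07].

**Corollary 2.** *Let $\varepsilon\in(0,1)$, and assume $K:=\lceil4m/\varepsilon^2\rceil\le d$. There is a sketch of length $O(K\log^3d)$ with the following property. For any integer $k\in[m,K]$ chosen at decoding time, we can compute in time $k\operatorname{polylog}(d)$ a vector with at most $2k$ terms such that*
$$\|f-\hat f\|_2\le\frac32\|f-f_k\|_2+\frac{\varepsilon}{2\sqrt m}\|f-f_m\|_1. \tag{1.4}$$
*In particular, (1.1) holds whenever $\|f-f_k\|_2\le\frac{\varepsilon}{3\sqrt m}\|f-f_m\|_1$. This condition is always met by $k=K$.*

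*If $k$ is fixed in advance, length $O(K\log^2d)$ suffices. If also $k^{1+\kappa}\log d\le K$ for a fixed $\kappa>0$, and $d$ is large in terms of $\kappa$, then length $O_\kappa(K\log d)$ suffices.*

With $k=K$ fixed in advance, the deterministic decoder obtains (1.1) in time $K^{3/2}\operatorname{polylog}(d)$. The matrix then has $\sqrt K\operatorname{polylog}(d)$ nonzeros per column, whereas the HHS matrix has at least order $K$.

The next result gives the bounds of Corollaries 2 and 3 of [GSTV07]. The time falls from $m^2/\varepsilon^4$ to $m/\varepsilon$, up to polylogarithmic factors, for every signal.

**Corollary 3.** *Let $\varepsilon\in(0,1)$ and $m/\varepsilon^2\le d$. From a sketch of length $O((m/\varepsilon^2)\log^2d)$, we can compute in time $(m/\varepsilon)\operatorname{polylog}(d)$ an $m$-term vector such that*
$$\|f-\hat f\|_2\le\|f-f_m\|_2+\frac{\varepsilon}{\sqrt m}\|f-f_m\|_1\qquad\text{and}\qquad\|f-\hat f\|_1\le(1+\varepsilon)\|f-f_m\|_1.$$

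The gain is largest when the tail is measured in $\ell_p$.

**Corollary 4.** *Fix $p\in(1,2]$ and $\kappa\in(0,1)$, and let $d$ be large in terms of $p$ and $\kappa$. Assume $m\le d^{1-\kappa}$. From a sketch of length at most $\lceil m(d/m)^{2-2/p}\rceil$, we can compute in time $m\operatorname{polylog}(d)$ a $2m$-term vector such that*
$$\|f-\hat f\|_2\le C_{p,\kappa}\,m^{1/2-1/p}\|f-f_m\|_p.$$

For this bound, Proposition 4 of [GSTV07] takes $\operatorname{polylog}(d)$ times as many measurements and has running time $m^2(d/m)^{4-4/p}\operatorname{polylog}(d)$. Corollary 4 reduces the dependence of the time on $d$ from polynomial to polylogarithmic.

### 1.3. Compressible signals

Suppose that $|f|_{(k)}=k^{-1/r}$ for a fixed $r\in(0,1)$. Then $\|f-f_k\|_2\le C_rk^{1/2-1/r}$, while $\|f-f_m\|_1\ge m(2m)^{-1/r}$. The condition in Corollary 2 therefore holds for some $k=O_r(m\varepsilon^{-2r/(2-r)})$. When $r=1/2$, we reach the full accuracy (1.1) in time $m\varepsilon^{-2/3}\operatorname{polylog}(d)$.

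One may run the decoder with $k=m,2m,4m,\dots$ and stop when time runs out. The decoder does not certify that a given $k$ is large enough.

### 1.4. Optimality of the bounds

The measurement count in Corollary 4 matches the lower bound of Cohen, Dahmen, and DeVore [CDD09] up to a constant; see also [GSTV07, §1.4]. Randomizing the decoder does not evade this bound, because two signals with the same sketch still have a common admissible output. The time is within a polylogarithmic factor of the output size.

For large $d$, the $\ell_1$ bound of Corollary 3 requires $\Omega(m/\varepsilon^2)$ measurements [NNW14]. A deterministic decoder must also read that many. Indeed, it returns zero on every signal annihilated by the rows that it reads when $f=0$, so those rows already have the required null space property.

Our decoder chooses its reads nonadaptively. Among such decoders, the count $m/\varepsilon$ is optimal up to logarithms by the lower bound of Price and Woodruff for $m$-term output [PW11].

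Two gaps remain. For $k=K$, our $O(K\log^2d)$ measurements exceed the $O(K\log(ed/K))$ that suffice for linear programming. Also, the deterministic decoder does not run in nearly linear time.

### 1.5. Related work

Linear programming achieves (1.1) with an optimal number of measurements in time polynomial in $d$ [CRT06, CDD09]. Among uniform schemes for (1.1) with a near-optimal number of measurements, we know of no published decoder that improves on the quadratic time of [GSTV07] for general $d$.

Later work on uniform sublinear decoding concerns the weaker $\ell_1/\ell_1$ bound. Porat and Strauss [PS12] obtained an optimal number of measurements for constant $\varepsilon$. Gilbert, Li, Porat, and Strauss [GLPS17] obtained $O((m/\varepsilon^2)\log d)$ measurements and time $m^{1+\beta}\operatorname{poly}(\log d,1/\varepsilon)$ for any fixed $\beta>0$, under restrictions on the parameters. These decoders process the whole sketch. Nearly linear time is known when the matrix is drawn independently of the signal [CCF04, GLPS12, NS19], but those schemes are not uniform.

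The closest idea is due to Iwen [Iwe14], who samples rows of an incoherent binary matrix to obtain a fast scheme for a fixed signal. Incoherence costs order $m^2$ rows in the parent matrix. We show that a parent matrix with nearly the minimum number of rows can also be decoded from a sample. For $p=2$, a local decoder is already available from sparse Fourier sampling [GMS05] applied to a stored complete transform.

Several ingredients are borrowed.

- Our blocks are CountSketch tables [CCF04] with an error-correcting code in each bucket, as in [GLPS12].
- Lemma 9 is a form of the usual expansion argument for sparse matrices [BGI+08].
- The doubly exponential sequence of scales resembles the spread boosting of Guruswami, Lee, and Razborov [GLR10].
- The sorted norm comes from [BvdB+15]; see [BLT18] for its use in bounding correlations with noise.
- The pruning step adapts standard thresholding arguments [GSTV07, PW11].

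The main new ingredient is Proposition 6. It bounds the interference in a block for all signals at once, and it is stated in terms of quantiles, which survive sampling.

### 1.6. Roadmap

Section 2 constructs the matrix, and Section 3 presents the algorithm. Section 4 derives the corollaries and reduces Theorem 1 to three statements. Appendix A checks the parameters, Appendix B treats estimation and pruning, and Appendix C bounds the interference.

## 2. The Measurements

The matrix $\Psi$ stacks independent blocks with a decreasing number of buckets. Each block handles all but a few exceptional components, and the next block is sized to repair those.

### 2.1. The code

We use an asymptotically good binary code [Spi96]. There are an absolute constant $\gamma_0\in(0,1/4]$ and a map $\chi:[d]\to\{0,1\}^\ell$, with $\log_2d\le\ell\le C\log d$, that can be encoded and decoded from $\gamma_0\ell$ errors in time $\operatorname{polylog}(d)$. On an arbitrary word, the decoder returns at most one index. Write $\chi_a(i)$ for the $a$th bit of $\chi(i)$, and fix
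$$\gamma=\gamma_0/10,\qquad c_0=\gamma/100,\qquad C_1=48/\gamma.$$

### 2.2. One block

A block $A$ with $B$ buckets and $R$ repetitions has $N=2BR\ell$ rows. For $t\in[R]$, $a\in[\ell]$, and $i\in[d]$, draw uniformly random buckets $h_t(i)\in[B]$ and signs $\sigma_{t,a}(i)\in\{\pm1\}$. The buckets are $N$-wise independent, the signs are $N$-wise independent, and the two families are independent of each other.

The rows are indexed by *cells* $(t,a,\beta,c)\in[R]\times[\ell]\times[B]\times\{0,1\}$, and
$$(Ax)(t,a,\beta,c)=\sum_{i:\ h_t(i)=\beta,\ \chi_a(i)=c}\sigma_{t,a}(i)\,x(i).$$
Each column has $R\ell$ nonzero entries. Put
$$b=\lceil C_1B\log d/R\rceil.$$
We call $b-1$ the *defect* of the block. It will bound the number of exceptional components.

### 2.3. The sequence of blocks

Let $V$ be the largest power of two with $V^4\le v$. Let $B_1$ be the least power of two with $B_1\ge6s/c_0$. For $l=1,2,\dots$, set
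$$\alpha_l=2^{l-1}+l-2,\qquad B_l=B_1V^{-\alpha_l},\qquad R_l=\Big\lfloor\frac{n}{4l^2B_l\ell}\Big\rfloor.$$
Block $A_l$ has parameters $(B_l,R_l)$, row count $N_l$, and defect $k_l$. We also put $k_0=2s$. The sequence stops at the first index $M\ge1$ with $k_M=0$.

One adjustment keeps the columns sparse. Let $F$ be the largest power of two not exceeding $\sqrt n/\log^2d$. If $M\ge2$ and $B_M<F$, replace $B_M$ by $F$ and recompute $R_M$.

**Lemma 5 (Parameters).** *If $C_0$ is large enough, then the $B_l$ and $R_l$ are positive integers, and:*

1. *$M\le CL$, $\ \sum_lB_l=O(s)$, and $B_l\ge\min\{B_1,F\}$.*
2. *$n/(4l^2)\le N_l\le n/(2l^2)$.*
3. *$k_0\ge k_1\ge\dots\ge k_{M-1}>k_M=0$.*
4. *$3k_0\le c_0B_1$, and $3k_{l-1}\le c_0\,4^{-l}(m/s)B_l$ for $2\le l\le M$.*

In particular, $\Psi$ has fewer than $n$ rows.

### 2.4. Storage costs

We use Corollary 1 of Christiani, Pagh, and Thorup [CPT15], with their tradeoff parameter set to $\lceil\log_2u\rceil$. For $N,r\le u^{O(1)}$, it provides a random family of functions $[u]\to[r]$ that is $N$-wise independent with probability at least $1-1/u$. A function from the family takes space $N\operatorname{polylog}(u)$ and is evaluated in time $\operatorname{polylog}(u)$.

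Each block needs two such functions, with $d\le u\le d^4$. The total storage is $n\operatorname{polylog}(d)$. We condition on the independence of all $2M$ families, which fails with probability at most $2M/d$.

### 2.5. Encoding time

By Lemma 5, the number of nonzeros in a column of $\Psi$ is
$$\sum_lR_l\ell\le\frac{n}{\min\{B_1,F\}}=O\big(n/s+\sqrt n\log^2d\big).$$
Each can be generated in time $\operatorname{polylog}(d)$. The part of a column that lies in one repetition of one block also takes time $\operatorname{polylog}(d)$.

## 3. The Local Pursuit Algorithm

The algorithm visits each block once. It samples a few repetitions and subtracts its current approximation from those repetitions only.

> **Algorithm: Local Pursuit**
>
> **Inputs:** the description of $\Psi$ and random access to $\Psi f$.
> **Output:** an $m$-term vector.
>
> Set $g=0$. For $l=1,\dots,M$, using the buckets and signs of $A_l$:
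>
> 1. *Sample.* Let $\mathcal T$ be a list of $\lceil100\log d\rceil$ independent uniform elements of $[R_l]$. In the deterministic version, let $\mathcal T=[R_l]$.
> 2. *Subtract.* Compute $y=A_lf-A_lg$ on the cells with $t\in\mathcal T$.
> 3. *Identify.* For each $t\in\mathcal T$ and $\beta\in[B_l]$, form the word whose $a$th bit is a value $c$ maximizing $|y(t,a,\beta,c)|$. Decode it; $t$ *nominates* the resulting index. The candidates are the indices nominated by more than half of the members of $\mathcal T$.
> 4. *Estimate.* For each candidate $i$, let $\tilde x(i)$ be a median of $\sigma_{t,a}(i)\,y(t,a,h_t(i),\chi_a(i))$ over $t\in\mathcal T$ and $a\in[\ell]$. Set $\tilde x(i)=0$ for all other $i$.
> 5. *Prune.* Add to $g$ the $k_{l-1}+k_l$ largest terms of $\tilde x$.
>
> Return $g_m$.

### 3.1. Resource requirements

All vectors of length $d$ are stored as lists of their nonzero entries. Each member of $\mathcal T$ nominates at most $B_l$ indices, so there are at most $2B_l$ candidates. By Lemma 5, the vector $g$ always has $O(s)$ terms.

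Stage $l$ reads at most $2B_l\ell|\mathcal T|$ cells and takes time $(B_l+s)|\mathcal T|\operatorname{polylog}(d)$. In the randomized version, the totals are $O(s\log^2d)$ reads and $s\operatorname{polylog}(d)$ time and space. In the deterministic version, $|\mathcal T|=R_l$, and Section 2.5 gives total time $(n+s\sqrt n)\operatorname{polylog}(d)$.

## 4. Top-Level Analysis of the Iteration

We first deduce the corollaries. They use (1.2) and the standard inequalities
$$\|x-x_k\|_2\le\frac{\|x\|_1}{2\sqrt k},\qquad\|x-x_k\|_2\le k^{1/2-1/p}\|x\|_p\quad(1\le p\le2). \tag{4.1}$$
The first is Lemma 7 of [GSTV07]. The second holds because each entry of $x-x_k$ has magnitude at most $k^{-1/p}\|x\|_p$.

*Proof of Corollary 2.* Let $k'\le K$. Apply Theorem 1 with $k'$ output terms, $s=C'k'$, and $n=\lceil C''K\log^2d\rceil$. Choose the integer $C'$ so that the first term in the bracket of (1.3) contributes at most $\frac12\|f-f_{k'}\|_2$.

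Next choose $C''$ large enough to ensure $v\ge C_0$. Since $L^2=O(\sqrt{\log d})$, we may also ensure by (1.2) that the second term contributes at most $K^{-1/2}\|f-f_{k'}\|_1$. This proves (1.4) whenever $m\le k\le k'$.

Stack these matrices for $k'=K$ and for all powers of two below $K$, and decode with the least $k'\ge k$. If $k$ is known in advance, use $k'=k$ alone. If also $k^{1+\kappa}\log d\le K$, take $n=\lceil C''K\log d\rceil$ with $C''$ depending on $\kappa$. Then $v\ge C_0k^\kappa$, so $L\le1+\log(1+1/\kappa)$, and the same estimates hold.

Finally, $K-m\ge3m/\varepsilon^2$. Thus (4.1) gives $\|f-f_K\|_2\le\frac{\varepsilon}{\sqrt{12m}}\|f-f_m\|_1$. ∎

*Proof of Corollary 3.* Take $s=\lceil C'm/\varepsilon\rceil\ge2m$ and $n=\lceil C_0(s^2/m)\log^2d\rceil$. By (4.1), we have $\|f-f_s\|_2\le s^{-1/2}\|f-f_m\|_1$. Use (1.2) and $L^2=O(\sqrt{\log d})$ to see that the bracket in (1.3) is at most $C(\sqrt m/s)\|f-f_m\|_1$. Choose $C'$ large, and take $q=2$ and $q=1$. ∎

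*Proof of Corollary 4.* Apply Theorem 1 with $2m$ output terms, $s=2m$, and $n=\lceil m(d/m)^{2-2/p}\rceil$. For large $d$, we have $v\ge d^{\kappa(1-1/p)}\ge C_0$, so $L$ is bounded in terms of $p$ and $\kappa$. By (4.1),
$$\|f-f_{2m}\|_2\le m^{1/2-1/p}\|f-f_m\|_p.$$
Apply (1.2) to the remaining term, noting that $n^{-1/2}d^{1-1/p}\le m^{1/2-1/p}$. ∎

### 4.1. Three statements

A norm is *symmetric* if it is invariant under permutations and sign changes of the components. Such a norm is monotone in their magnitudes. Examples are the $\ell_q$ norms, $\|\cdot\|_*$, and
$$\|x\|_{(j)}:=\|x_j\|_2.$$

Fix a block and a vector $x$. The *interference* at index $i$ in position $(t,a)$ is
$$I_i(t,a)=\sum_{c\in\{0,1\}}\Big|\sum_{i'\ne i:\ h_t(i')=h_t(i),\ \chi_a(i')=c}\sigma_{t,a}(i')\,x(i')\Big|.$$
Let $\nu(i)$ be the $(\lfloor\gamma R\ell\rfloor+1)$th largest of these $R\ell$ numbers. Thus at most $\gamma R\ell$ positions have $I_i(t,a)>\nu(i)$, and more than $\gamma R\ell$ positions have $I_i(t,a)\ge\nu(i)$.

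**Proposition 6 (Interference).** *Assume $b\le c_0B$. Except with probability $3d^{-3}$, the block has the following property. For every $x$, there is a set $G$ of at most $b-1$ indices such that, for all integers $1\le j\le c_0B$ and $0\le k\le c_0B$,*
$$\big\|\nu|_{G^c}\big\|_{(j)}\le C\left[\sqrt{\frac jB}\,\|x-x_k\|_2+\frac1{\sqrt N}\,\|x-x_k\|_*\right].$$

**Lemma 7 (Estimation).** *Fix any block $A$ and any $x$, and apply Steps 1, 3, and 4 to $y=Ax$. Except with probability $d^{-3}$, we have $|\tilde x(i)-x(i)|\le\nu(i)$ for all $i$. In the deterministic version, this always holds.*

**Lemma 8 (Pruning).** *Let $x,\tilde x\in\mathbb R^d$, let $k,k'\ge0$ be integers, and let $|G|\le k'$. Put $\Delta=(\tilde x-x)|_{G^c}$ and $r=x-\tilde x_{k+k'}$. For every symmetric norm,*
$$\|r-r_{k'}\|\le\|x-x_k\|+2\|\Delta_{2k+k'}\|.$$

### 4.2. The proof

By Lemma 5, each block satisfies $k_l+1\le3k_{l-1}\le c_0B_l$, so Proposition 6 applies. Its conclusion holds for all the blocks except with probability
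$$M(2/d+3/d^3)\le d^{-1/2}.$$
Fix such a matrix, and then fix any signal $f$.

Let $x^l=f-g$ be the residual after stage $l$, with $x^0=f$. The residual $x^{l-1}$ is determined before the coins of stage $l$ are tossed. Hence Lemma 7 holds at every stage except with probability $Md^{-3}\le d^{-2}$. Assume that it does.

We follow the residual with its exceptional components removed:
$$z^l=x^l-(x^l)_{k_l}.$$
Note that $z^0=f-f_{2s}$ and $z^M=x^M$. Put $\rho=\sqrt{m/s}\le1$, and introduce the symmetric norm
$$\|z\|_\diamond=\rho\|z\|_2+M^2n^{-1/2}\|z\|_*.$$
If $w$ has at most $6s$ nonzero entries, then $\|w\|_*\le\sqrt{6s\log(ed)}\,\|w\|_2$. Since $s/n=\rho^2/(v\log^2d)$ and $M=O(\log\log d)$, it follows that
$$\|w\|_\diamond\le2\rho\|w\|_2. \tag{4.2}$$

At stage $l$, take $G$ from Proposition 6 for the vector $x^{l-1}$. Define
$$\Delta^l=(\tilde x-x^{l-1})|_{G^c},\qquad j_l=2k_{l-1}+k_l,\qquad w^l=(\Delta^l)_{j_l}.$$
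We have $j_l\le3k_{l-1}\le\min\{6s,c_0B_l\}$. Lemma 8 shows that
$$\|z^l\|\le\|z^{l-1}\|+2\|w^l\| \tag{4.3}$$
in every symmetric norm. Lemma 7, Proposition 6, and the bound $N_l\ge n/(4l^2)$ give, for $j\le c_0B_l$,
$$\|\Delta^l\|_{(j)}\le C\left[\sqrt{j/B_l}\,\|z^{l-1}\|_2+l\,n^{-1/2}\|z^{l-1}\|_*\right]. \tag{4.4}$$

Put $\delta_l=2^{-l}+l/M^2$, so that $\sum_{l\le M}\delta_l\le2$. We claim that
$$\max\big\{\|w^l\|_\diamond,\ \|w^l\|_{(2m)}\big\}\le C\delta_l\|z^{l-1}\|_\diamond. \tag{4.5}$$

For $l\ge2$, Lemma 5 gives $\sqrt{j_l/B_l}\le2^{-l}\rho$. Therefore (4.4) with $j=j_l$ yields $\|w^l\|_2\le C\delta_l\|z^{l-1}\|_\diamond$. Both bounds follow, using (4.2) for the first.

For $l=1$, we have $\delta_1\ge1/2$. The choice $j=j_1$ in (4.4) gives $\rho\|w^1\|_2\le C\|z^0\|_\diamond$, and (4.2) yields the first bound. The choice $j=2m$ yields the second, because $2m/B_1\le\rho^2$.

Now apply (4.3) and (4.5) in the norm $\|\cdot\|_\diamond$. For every $l$,
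$$\|z^l\|_\diamond\le\|z^0\|_\diamond\prod_{l'\le l}(1+C\delta_{l'})\le C\|z^0\|_\diamond.$$
Apply them again in the norm $\|\cdot\|_{(2m)}$ to obtain
$$\|f-g\|_{(2m)}=\|z^M\|_{(2m)}\le\|z^0\|_{(2m)}+C\|z^0\|_\diamond.$$
Every entry of $z^0$ has magnitude at most $s^{-1/2}\|f-f_s\|_2$. Thus $\|z^0\|_{(2m)}\le\sqrt2\,\rho\|f-f_s\|_2$, and
$$\|f-g\|_{(2m)}\le C\|f-f_s\|_\diamond.$$

Finally, use Lemma 8 with $x=f$, $\tilde x=g$, $k=m$, and $k'=0$. For $q\in[1,2]$,
$$\|f-g_m\|_q\le\|f-f_m\|_q+2(2m)^{1/q-1/2}\|f-g\|_{(2m)}.$$
Since $M\le CL$, this is (1.3). The resource bounds were established in Sections 2 and 3. ∎

## References

[BGI+08] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[BLT18] P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.

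[BvdB+15] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.

[CCF04] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 2004.

[CDD09] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 2009.

[CPT15] T. Christiani, R. Pagh, and M. Thorup. From independence to expansion and back again. *STOC*, 2015. arXiv:1506.03676.

[CRT06] E. J. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[GLPS12] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.*, 2012.

[GLPS17] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. *ACM Trans. Algorithms*, 2017.

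[GLR10] V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.

[GMS05] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss. Improved time bounds for near-optimal sparse Fourier representations. *SPIE Wavelets XI*, 2005.

[GSTV07] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. *STOC*, 2007. Statement numbers refer to the manuscript of November 20, 2006.

[Iwe14] M. A. Iwen. Compressed sensing with sparse binary matrices: instance optimal error guarantees in near-optimal time. *J. Complexity*, 2014.

[NNW14] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 2014.

[NS19] V. Nakos and Z. Song. Stronger L2/L2 compressed sensing; without iterating. *STOC*, 2019.

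[PS12] E. Porat and M. J. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. *SODA*, 2012.

[PW11] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[Spi96] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996.

## Appendix A. The Parameters

*Proof of Lemma 5.* Taking $C_0$ large makes $V$ as large as we please and ensures $\log V\ge\frac18\log v$. We first consider the sequence before the adjustment.

We have $n/(4B_1\ell)\ge v\log d/C\ge1$. The quantity $l^2B_l$ is nonincreasing, so $1\le R_1\le R_2\le\cdots$. This proves part 2 and shows that $k_1\ge k_2\ge\cdots$. It also gives
$$k_l<\frac{C_1B_l\log d}{R_l}\le\frac{Cl^2B_l^2\log^2d}{n}. \tag{A.1}$$

Since $B_1\le Cs$ and $v\ge V^4$, the bound (A.1) implies
$$k_l<Cl^2mV^{-4-2\alpha_l}\le mV^{-\alpha_l}.$$
Hence $k_1\le m\le k_0$. Moreover, $k_l=0$ once $V^{\alpha_l}\ge m$. As $\alpha_l\ge2^{l-1}-1$, we conclude that $M\le CL$.

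Next, $\alpha_{l+1}-2\alpha_l=3-l$. Therefore (A.1) gives
$$\frac{k_l}{B_{l+1}}\le Cl^2\,\frac{B_1\log^2d}{n}\,V^{3-l}\le Cl^2\,\frac ms\,V^{-l-1}\le\frac{c_0}{3}\,4^{-l-1}\,\frac ms.$$
Together with the definition of $B_1$, this proves part 4. For $l<M$, we have $k_l\ge1$, so the power of two $B_{l+1}$ exceeds one and is an integer.

It remains to check the adjustment. If $l\le M$ and $B_l\le F$, then $R_l\ge1$ and (A.1) gives $k_l<CM^2/\log^2d\le1$. So $B_l>F$ for every $l<M$, and replacing $B_M$ by $F$ leaves $k_M=0$. The replacement preserves parts 2–4 and keeps $B_M\le B_1$. The other $B_l$ decrease geometrically, which completes part 1. ∎

## Appendix B. Estimation and Pruning

*Proof of Lemma 7.* Call a repetition $t$ *good for $i$* if $I_i(t,a)>\nu(i)$ for at most $\gamma_0\ell$ values of $a$. By the definition of $\nu(i)$, at least $9R/10$ repetitions are good for $i$.

Hoeffding's inequality and a union bound show that, except with probability $d^{-3}$, at least three quarters of the members of $\mathcal T$ are good for each $i$. This is certain when $\mathcal T=[R]$.

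Suppose that $|x(i)|>\nu(i)$ and $I_i(t,a)\le\nu(i)$. Among the two cells at $(t,a,h_t(i))$, the one with $c=\chi_a(i)$ is then strictly larger in magnitude. Each good repetition thus produces a word within distance $\gamma_0\ell$ of $\chi(i)$ and nominates $i$. It follows that every index that is not a candidate satisfies $|x(i)|\le\nu(i)$.

For a candidate $i$, the value used in position $(t,a)$ differs from $x(i)$ by at most $I_i(t,a)$. A fraction at least $\frac34(1-\gamma_0)>\frac12$ of these values lie within $\nu(i)$ of $x(i)$. So does their median. ∎

*Proof of Lemma 8.* Let $T$ index the $k+k'$ largest entries of $\tilde x$, and let $S$ index the $k$ largest entries of $x$. Define
$$P=S\setminus(T\cup G),\qquad Q=T\setminus(S\cup G).$$
If $k+k'\ge d$, then $T=[d]$ and $P$ is empty. Otherwise,
$$|Q|\ge k-|(T\cap S)\setminus G|\ge|P|.$$
In either case there is an injection $\pi:P\to Q$. For $i\in P$, we have $|\tilde x(i)|\le|\tilde x(\pi(i))|$. Hence
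$$|r(i)|=|x(i)|\le|x(\pi(i))|+|\Delta(i)|+|\Delta(\pi(i))|.$$
On $T\setminus G$, we have $r=-\Delta$. Outside $T\cup S\cup G$, we have $r=x$.

Consequently, $|r|$ is bounded on $G^c$ by the sum of three vectors:

1. The vector equal to $|x\circ\pi|$ on $P$, to $|x|$ outside $T\cup S\cup G$, and to zero elsewhere.
2. The restriction of $|\Delta|$ to $T\cup P$.
3. The vector $|\Delta\circ\pi|$ on $P$.

The first rearranges some of the entries of $|x-x_k|$. Each of the others rearranges at most $2k+k'$ entries of $|\Delta|$. The triangle inequality and the bound $\|r-r_{k'}\|\le\|r|_{G^c}\|$ finish the proof. ∎

## Appendix C. Interference, in Detail

We prove Proposition 6 by testing $\nu$ against a rounded copy of itself. Two lemmas about the buckets allow us to discard collisions with a small set of indices. The signs then control everything that remains.

### C.1. Crowding

An index $i\in U$ is *crowded in $U$* if it shares its bucket with another member of $U$ in more than $\gamma R/2$ repetitions.

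**Lemma 9 (Crowding).** *Except with probability $d^{-3}$, every $U\subset[d]$ with $|U|\le3c_0B$ has at most $b/2$ crowded members.*

*Proof.* Fix $U$ and a subset $X\subset U$ of size $r=\lfloor b/2\rfloor+1$. The buckets involved are independent, since $R|U|\le N$. In each repetition, reveal the buckets of $U\setminus X$, and then those of $X$ one at a time. Record a *hit* when a member of $X$ lands in an occupied bucket. Each of the $Rr$ trials is a hit with conditional probability at most $3c_0$.

In each repetition, the number of members of $X$ that share a bucket is at most twice the number of hits. If all of $X$ is crowded, there are thus at least $H=\gamma Rr/4$ hits. The binomial tail bound shows that this has probability at most
$$(12ec_0/\gamma)^H\le e^{-H}\le e^{-\gamma Rb/8}\le d^{-6B}.$$
There are at most $d^{3B}$ pairs $(U,X)$. ∎

### C.2. Load

A *profile* is a vector $\theta$ with the following properties:

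- Its entries belong to $\{0\}\cup\{2^{-u}:u=0,1,\dots,\lfloor\log_2d\rfloor\}$.
- At least $b$ entries equal one.
- Its support $J$ has size at most $c_0B$.

There are at most $d^{2j}$ profiles with $|J|=j$.

Define $w_t(\beta)=\theta(i)$ if $i$ is the only member of $J$ with $h_t(i)=\beta$. For all other buckets, put $w_t(\beta)=0$. An index $i'\notin J$ is *overloaded* if
$$\sum_tw_t(h_t(i'))^2>8R\|\theta\|_2^2/B.$$

**Lemma 10 (Load).** *Except with probability $d^{-3}$, every profile has fewer than $|J|$ overloaded indices.*

*Proof.* Fix a profile with $|J|=j$ and a set $X$ of $j$ indices outside $J$. Condition on the buckets of $J$. Since $2jR\le N$, the variables $w_t(h_t(i'))^2$ for $t\in[R]$ and $i'\in X$ are independent. They lie in $[0,1]$, and their sum has mean at most
$$\mu=jR\|\theta\|_2^2/B\ge jRb/B\ge C_1j\log d.$$
If all of $X$ is overloaded, the sum exceeds $8\mu$. Chernoff's bound limits the probability of this event to $(e/8)^{8\mu}\le d^{-8C_1j}$. Take a union bound over $j\ge1$ and the at most $d^{3j}$ pairs $(\theta,X)$. ∎

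### C.3. Signs

**Lemma 11 (Signs).** *Let $E\ge\log(ed)$ be an integer. Suppose that the entries of $\xi\in\mathbb R^d$ are linear combinations of disjoint sets of uniform random signs, and that all these signs are $2E$-wise independent. Suppose that the squared coefficients in each entry sum to at most $W^2$. Except with probability $(d+1)e^{-E}$,*
$$\langle z,\xi\rangle\le8W\big(\sqrt E\,\|z\|_2+\|z\|_*\big)\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* We may assume $W=1$. Let $T$ be a set of $r\le E$ indices. The quantity $\|\xi|_T\|_2^{2E}$ is a polynomial of degree $2E$ in the signs, so its mean is the same as under full independence.

The even moments of each entry are at most those of a standard Gaussian variable. Expanding the power, we find that the mean is at most
$$r(r+2)\cdots(r+2E-2)\le(3E)^E.$$
By Markov's inequality,
$$\mathbb P\{\|\xi|_T\|_2^2>3e^3E\}\le e^{-3E}. \tag{C.1}$$

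Put $\lambda_k=\log(ed/k)$, and observe that $k\lambda_k$ increases on $[1,d]$. Let $k^\circ$ be the number of $k\in[d]$ with $k\lambda_k<E$. Then $k^\circ\le E$ and $\binom d{k^\circ}\le e^E$. A union bound in (C.1) shows that, except with probability $e^{-2E}$, the $k^\circ$ largest entries of $\xi$ have squared $\ell_2$ norm at most $3e^3E$.

Now fix $k>k^\circ$, and put $r=\lceil E/\lambda_k\rceil$. Then $r\le\min\{k,E\}$ and $E\le r\lambda_k\le2E$. If $|\xi|_{(k)}^2>3e^3\lambda_k$, at least $\binom kr$ sets of size $r$ satisfy the event in (C.1). Applying Markov's inequality to the number of such sets, we bound the probability by
$$\frac{\binom dr}{\binom kr}\,e^{-3E}\le(ed/k)^re^{-3E}\le e^{-E}.$$

Outside all these events, the rearrangement and Cauchy–Schwarz inequalities give
$$\langle z,\xi\rangle\le\sqrt{3e^3}\Big(\sqrt E\,\|z\|_2+\sum_{k>k^\circ}|z|_{(k)}\sqrt{\lambda_k}\Big).$$
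Since $\sqrt{3e^3}<8$, the lemma follows. ∎

### C.4. Proof of Proposition 6

Fix buckets for which Lemmas 9 and 10 hold. The signs are independent of this choice.

**A uniform event for the signs.** Consider a profile $\theta$ with support $J$ and overloaded set $O$. At most $2|J|R\ell$ cells $(t,a,\beta,c)$ have $w_t(\beta)\ne0$. Let $\omega$ assign a sign to each of these cells and zero to the others. For $i'\notin J\cup O$, define
$$\xi(i')=\sum_{t,a}w_t(h_t(i'))\ \omega\big(t,a,h_t(i'),\chi_a(i')\big)\ \sigma_{t,a}(i').$$
Set $\xi=0$ on $J\cup O$. Lemma 11 applies with
$$W^2=8R\ell\|\theta\|_2^2/B,\qquad E=10|J|R\ell,$$
because $2E\le N$.

Since $R\ell\ge\log d$, the number of pairs $(\theta,\omega)$ with $|J|=j$ is at most $d^{2j}2^{2jR\ell}\le e^{4jR\ell}$. The total failure probability is therefore at most
$$\sum_{j\ge1}(d+1)e^{-6jR\ell}\le d^{-3}.$$
Assume from now on that the conclusion of Lemma 11 holds for every pair. The rest of the argument is deterministic.

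**Rounding the interference.** Fix $x$, and define
$$\tau=|\nu|_{(b)},\qquad G=\{i:\nu(i)>\tau\},\qquad\bar\nu=\min\{\nu,\tau\}.$$
Then $|G|\le b-1$ and $\nu|_{G^c}\le\bar\nu$. If $\tau=0$, there is nothing to prove.

For $j<b$, we have $\|\bar\nu\|_{(j)}=\sqrt{j/b}\,\|\bar\nu\|_{(b)}$. For $j>d$, we have $\|\bar\nu\|_{(j)}=\|\bar\nu\|_{(d)}$. It thus suffices to bound $\|\bar\nu\|_{(j)}$ for $b\le j\le\min\{c_0B,d\}$.

On the $j$ indices where $\nu$ is largest, round $\bar\nu/\tau$ down to the nearest permitted profile value. Put zero elsewhere. The result is a profile $\theta$ whose support satisfies $|J|\le j$. Moreover, $\tau\theta\le\nu$ and
$$\|\bar\nu\|_{(j)}\le\tau\big(2\|\theta\|_2+2\sqrt j/d\big)\le4\tau\|\theta\|_2. \tag{C.2}$$

Let $U=\operatorname{supp}(x_k)\cup J\cup O$, and let $z=x|_{U^c}$. Lemma 10 gives $|U|\le3c_0B$. Also, $|z|\le|x-x_k|$ componentwise. We estimate from both sides the sum
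$$\Sigma=\sum_{t,a,\beta,c}w_t(\beta)\,\big|(Az)(t,a,\beta,c)\big|.$$

**The lower bound.** Suppose that $i\in J$ is not crowded in $U$. More than $\gamma R\ell$ positions $(t,a)$ satisfy $I_i(t,a)\ge\tau\theta(i)$. In at least $\gamma R\ell/2$ of them, $i$ is also the only member of $U$ in its bucket. At each such position,
$$w_t(h_t(i))=\theta(i)\qquad\text{and}\qquad\sum_c\big|(Az)(t,a,h_t(i),c)\big|=I_i(t,a).$$
Distinct indices $i$ contribute distinct cells. By Lemma 9, the crowded indices account for at most $b/2\le\frac12\|\theta\|_2^2$ of the sum $\sum_i\theta(i)^2$. Hence
$$\Sigma\ge\tfrac14\gamma R\ell\,\tau\|\theta\|_2^2. \tag{C.3}$$

**The upper bound.** Choose $\omega$ to match the signs of $Az$ on the weighted cells. Since $z$ vanishes on $J\cup O$, we have $\Sigma=\langle z,\xi\rangle$. Therefore
$$\Sigma\le8\sqrt{8R\ell/B}\ \|\theta\|_2\Big(\sqrt{10jR\ell}\,\|z\|_2+\|z\|_*\Big). \tag{C.4}$$

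Compare (C.3) with (C.4), and recall that $N=2BR\ell$. We obtain
$$\tau\|\theta\|_2\le C\left[\sqrt{\frac jB}\,\|x-x_k\|_2+\frac1{\sqrt N}\,\|x-x_k\|_*\right].$$
Together with (C.2), this proves the proposition. ∎
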